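# The Exact Cost of Fitting Labels Rather Than Signs in Wide and Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural tangent kernel (NTK) bound of Cao and Gu (2019) replaces the usual complexity $\mathbf y^\top\boldsymbol\Theta^{-1}\mathbf y$ by an infimum over all real targets that classify the data with unit margin. We determine how much this infimum gains. On $n$ points that are linearly separable with margin $\gamma$, the infimum is $O(\gamma^{-2})$. We show that the largest possible value of $\mathbf y^\top\boldsymbol\Theta^{-1}\mathbf y$ is $n^{1-\frac4\pi\arctan\gamma}$ up to logarithmic factors, at every fixed depth $L\ge3$. The same exponent governs actual test errors. The worst-case $0$-$1$ error of NTK regression on such data is $n^{-\frac4\pi\arctan\gamma+o(1)}$. For infinite-width stochastic gradient descent (SGD) with the cross-entropy loss and step size of order $n^{-1/2}$, flipping the training labels with any fixed probability in $(0,1/2)$ changes the worst-case error from $\tilde O(n^{-1/2})$ to $n^{-\frac2\pi\arctan\gamma+o(1)}$. All three exponents come with matching upper and lower bounds.

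## 1 Introduction

Generalization bounds for wide networks measure the difficulty of a labeling through the NTK matrix $\boldsymbol\Theta$ (Jacot et al., 2018). Two measures are in use:

- Arora et al. (2019a) use $\mathbf y^\top\boldsymbol\Theta^{-1}\mathbf y$, the squared norm needed to reproduce the labels $y_i=\pm1$ exactly.
- Cao and Gu (2019, Corollary 3.10) use $\inf_{\tilde y_iy_i\ge1}\tilde{\mathbf y}^\top\boldsymbol\Theta^{-1}\tilde{\mathbf y}$, the squared norm needed to reproduce their signs with unit margin.

Cao and Gu note that the choice $\tilde{\mathbf y}=\mathbf y$ recovers the first measure, and they drop the infimum in their experiment on random label flips. It is natural to ask how much is lost by dropping it, and whether any training method really suffers that loss.

Several lines of work come close to this question. NTK margin conditions give guarantees at polylogarithmic width (Ji and Telgarsky, 2020), while the guarantee of Hu et al. (2020) under label noise is stated in terms of $\mathbf y^\top\boldsymbol\Theta^{-1}\mathbf y$ for the clean labels. The two measures coincide when every example is a support vector, which happens in some highly over-parameterized models (Muthukumar et al., 2021; Hsu et al., 2021). In a Gaussian design model, on the other hand, ridge and margin classifiers can have different rates (Cui et al., 2022). For agnostic learning of large-margin halfspaces by kernel methods, Shalev-Shwartz et al. (2010) and Daniely et al. (2014) give upper and lower bounds that are exponential in powers of $1/\gamma$. To our knowledge, no earlier work determines the gap between the two measures, or the worst-case rate of either algorithm studied here.

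In this paper we show that these questions are all answered by the exponent
$$\alpha(\gamma):=\frac4\pi\arctan\gamma .$$
It arises as a harmonic measure in the unit disc with the two real segments $\gamma\le|z|<1$ removed. Our contributions are as follows.

- Over data sets with linear margin $\gamma$, the supremum of $\mathbf y^\top\boldsymbol\Theta^{-1}\mathbf y$ is $n^{1-\alpha(\gamma)}$ up to logarithmic factors. The upper bound needs no condition on the dimension, the distances between inputs or the smallest eigenvalue. It extends to every data set, with the NTK margin in place of $\gamma$. The lower bound holds in dimension $O(\log^4n)$.
- The worst-case $0$-$1$ error of NTK regression is $n^{-\alpha(\gamma)+o(1)}$. The maximum-margin classifier with the same kernel has error $\tilde O(1/n)$.
- With random label flips, the worst-case $0$-$1$ error of infinite-width SGD with step size of order $n^{-1/2}$ is $n^{-\alpha(\gamma)/2+o(1)}$. This is the worst-case value of the Cao–Gu bound for the clean labels *with the infimum removed*.

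**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbb D$ for the open unit disc in $\mathbb C$, and $\alpha=\alpha(\gamma)$. The notation $\tilde O$ hides logarithmic factors. The depth $L\ge3$ is fixed. The constants $c,C>0$ depend only on $L$ and, where it appears, on the flip probability $p$. In asymptotic statements $\gamma$ is fixed. In the lower bounds of Sections 4.2–4.4, constants may also depend on the fixed parameters of the construction.

## 2 Problem Setup

We use the network of Cao and Gu (2019),
$$f_{\mathbf W}(\mathbf x)=\sqrt m\,\mathbf W_L\sigma(\mathbf W_{L-1}\cdots\sigma(\mathbf W_1\mathbf x)\cdots),$$
with ReLU activation $\sigma$, width $m$ and inputs in $S^{d-1}$. The initial weights $\mathbf W^{(1)}$ are independent centered Gaussians, of variance $2/m$ in the hidden layers and $1/m$ in the last layer. Let
$$\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad \kappa_1(t)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi}.$$
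Starting from $\Sigma^{(1)}(t)=\tilde\Theta^{(1)}(t)=t$, define
$$\Sigma^{(l+1)}=\kappa_1(\Sigma^{(l)}),\qquad \tilde\Theta^{(l+1)}=\tilde\Theta^{(l)}\kappa_0(\Sigma^{(l)})+\Sigma^{(l+1)},\qquad \Theta^{(L)}=\tfrac12\big(\tilde\Theta^{(L)}+\Sigma^{(L)}\big).$$
As $m\to\infty$, we have in probability (Jacot et al., 2018; Cao and Gu, 2019, Lemma 3.8)
$$m^{-1}\langle\nabla f_{\mathbf W^{(1)}}(\mathbf x),\nabla f_{\mathbf W^{(1)}}(\mathbf x')\rangle\to\Theta^{(L)}(\langle\mathbf x,\mathbf x'\rangle).\tag{2.1}$$
We work with the normalized kernel $K=2\Theta^{(L)}/(L+1)$, for which $K(1)=1$. We need only the following properties, versions of which are known (Chen and Xu, 2021).

**Lemma 2.1.** $K$ is $\frac12$-Hölder on $[-1,1]$, and $K(t)=\sum_{k\ge0}b_kt^k$ with $\sum_kb_k=1$ and $b_k\ge c(k+1)^{-3/2}$ for all $k$.

Let $\Phi(\mathbf x)=(\sqrt{b_k}\,\mathbf x^{\otimes k})_{k\ge0}$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of functions $g=\langle\mathbf v,\Phi(\cdot)\rangle$ on the closed unit ball. For distinct inputs, the matrix $\mathbf K=[K(\langle\mathbf x_i,\mathbf x_j\rangle)]$ is positive definite, because $\mathcal H$ contains all polynomials. We use three elementary facts, in which $\mathbf w$ is a unit vector.

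- **(F1)** The norm $\|\mathbf r\|_{\mathbf K^{-1}}:=(\mathbf r^\top\mathbf K^{-1}\mathbf r)^{1/2}$ equals $\min\{\|g\|_{\mathcal H}:g(\mathbf x_i)=r_i\text{ for all }i\}$.
- **(F2)** If $F=\sum_kF_kz^k$ is analytic on $\mathbb D$ with real coefficients, then Lemma 2.1 and Parseval's identity give $\|F(\langle\mathbf w,\cdot\rangle)\|_{\mathcal H}^2\le\sum_kF_k^2/b_k\le C\big(F(0)^2+\sup_{\mathbb D}|F'|^2\big)$.
- **(F3)** If $g\in\mathcal H$, then by Cauchy–Schwarz $z\mapsto g(z\mathbf w)$ extends to an analytic function on $\mathbb D$ bounded by $\|g\|_{\mathcal H}$.

The error of a predictor is $L^{0-1}_{\mathcal D}(g)=\mathbb P_{(\mathbf x,y)\sim\mathcal D}(yg(\mathbf x)\le0)$. All our lower bounds also hold with a strict inequality in this definition.

We study two predictors. The first is *NTK regression*: $\hat g_{\rm reg}$ is the function of least norm in $\mathcal H$ that interpolates $n$ independent examples. It describes an infinitely wide network with zero initial output that is trained to convergence on the square loss (Jacot et al., 2018; Arora et al., 2019b). The second is the infinite-width form of Cao and Gu's algorithm, with $\ell(v)=\log(1+e^{-v})$ and randomly flipped labels.

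> **Algorithm 1** (infinite-width SGD with flip probability $p$)
>
> **Input:** number of iterations $n$, step size $\eta$. Set $g_1=0$.
>
> **For** $i=1,\dots,n$: draw $(\mathbf x_i,y_i)\sim\mathcal D$. Independently, set $\bar y_i=-y_i$ with probability $p$ and $\bar y_i=y_i$ otherwise. Update
> $$g_{i+1}=g_i-\eta\,\ell'(\bar y_ig_i(\mathbf x_i))\,\bar y_i\,K(\langle\mathbf x_i,\cdot\rangle).$$
>
> **Output:** $\hat g_{\rm sgd}$, drawn uniformly from $g_1,\dots,g_n$.

Both predictors start from the zero function, so their errors are not caused by the random output at initialization. Test labels are never flipped.

## 3 Main Results

Section 3.1 compares the two complexity measures. Section 3.2 gives the error rates of the two predictors.

### 3.1 The Gap Between the Two Complexity Measures

**Assumption 3.1.** For some $\gamma\in(0,1)$ and some unit vector $\mathbf w$, every example satisfies $\|\mathbf x\|_2=1$ and $y\langle\mathbf w,\mathbf x\rangle\ge\gamma$.

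Let $\mathfrak D_\gamma$ be the set of distributions, in all finite dimensions, that satisfy Assumption 3.1 almost surely.

**Definition 3.2.** For a data set $S$ with distinct unit inputs and labels in $\{\pm1\}$, the *interpolation complexity* and the *margin complexity* are
$$\mathcal I(S)=\mathbf y^\top\mathbf K^{-1}\mathbf y,\qquad\mathcal M(S)=\inf_{\tilde y_iy_i\ge1}\tilde{\mathbf y}^\top\mathbf K^{-1}\tilde{\mathbf y}.$$

Up to the factor $(L+1)/2$, these are the two measures in the introduction. Under Assumption 3.1, the function $\langle\mathbf w,\cdot\rangle/\gamma$ shows that $\mathcal M(S)\le1/(b_1\gamma^2)$.

**Theorem 3.3.** Let $n\ge3$. Every data set $S$ of at most $n$ examples satisfying Assumption 3.1 has
$$\mathcal I(S)\le C(\gamma^{-1}+\log n)^2\log^2n\cdot n^{1-\alpha(\gamma)}.$$
For all $n\ge n_0(\gamma)$, there is such a data set of $n$ examples, in dimension $O(\log^4n)$, with
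$$\mathcal I(S)\ge c\,n^{1-\alpha(\gamma)}/\log^{18}n .$$

The upper bound has a version that makes no assumption on the labels.

**Theorem 3.4.** Let $S$ be any data set of $n\ge3$ examples as in Definition 3.2, and let $\gamma_S=\mathcal M(S)^{-1/2}\in(0,1]$. Then
$$\mathcal M(S)\le\mathcal I(S)\le C(\gamma_S^{-1}\log n)^{12}\cdot n^{1-\alpha(\gamma_S)}.$$

**Remark 3.5.** Bounded margin complexity therefore always implies $\mathcal I(S)/n\to0$, but the convergence can be very slow. For fixed $Q>1/b_1$, apply Theorem 3.3 with $\gamma=(b_1Q)^{-1/2}$. Together with Theorem 3.4, it shows that the supremum of $\mathcal I(S)$ subject to $\mathcal M(S)\le Q$ is $n^{1-\Theta(Q^{-1/2})}$. Depth two is excluded because its odd coefficients beyond $b_1$ vanish, so that $\mathbf K$ can be singular on distinct inputs.

### 3.2 Exact Exponents for the Expected 0-1 Error

A large value of $\mathcal I(S)$ only makes an upper bound weak, and a large regression error need not produce a wrong sign. The next two theorems show that wrong signs do occur at the full rate.

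**Theorem 3.6.** For every $\gamma\in(0,1)$,
$$\sup_{\mathcal D\in\mathfrak D_\gamma}\mathbb E\big[L_{\mathcal D}^{0-1}(\hat g_{\rm reg})\big]=n^{-\alpha(\gamma)+o(1)}.$$

**Theorem 3.7.** Let $\gamma\in(0,1)$, $p\in(0,1/2)$ and $T=\eta n\ge3$. For every $\mathcal D\in\mathfrak D_\gamma$,
$$\mathbb E\big[L_{\mathcal D}^{0-1}(\hat g_{\rm sgd})\big]\le C\big[(\gamma^{-1}+\log T)^2\,T^{-\alpha}+\eta\big].$$
If $\eta=\kappa n^{-\beta}$ with fixed $\kappa>0$ and $\alpha/(1+\alpha)<\beta<1$, then
$$\sup_{\mathcal D\in\mathfrak D_\gamma}\mathbb E\big[L_{\mathcal D}^{0-1}(\hat g_{\rm sgd})\big]=(\eta n)^{-\alpha+o(1)}.$$
The value $\beta=1/2$ is always in this range, and it gives the rate $n^{-\frac2\pi\arctan\gamma+o(1)}$.

**Remark 3.8.** For $p=0$ and $\beta=1/2$, Cao and Gu's argument gives error $\tilde O(n^{-1/2})$. At $\gamma=0.1$, any fixed flip probability in $(0,1/2)$ changes the exponent from $0.5$ to about $0.063$. The reason is that the expected loss now has a finite minimizer, so SGD must fit a multiple of the labels. The slow rate is a property of the loss. When $p$ is known, the unbiased loss correction of Natarajan et al. (2013) restores the clean expected loss.

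**Remark 3.9.** The suprema are taken separately for each $n$. The hard distributions for Theorems 3.6 and 3.7 have finite support and dimension $O(n^3)$. The latter also depends on $\eta$.

Both bounds of Theorem 3.7 transfer to sufficiently wide networks.

**Proposition 3.10.** Fix $n,\eta,p$ and $\mathcal D$. Train the centered network $f_{\mathbf W}-f_{\mathbf W^{(1)}}$ by one-pass SGD on the flipped labels, with loss $\ell$ and step size $2\eta/((L+1)m)$. Let $e_m$ be the expected error of a uniformly chosen iterate. Then
$$\mathbb P(y\hat g_{\rm sgd}(\mathbf x)<0)\le\liminf_{m\to\infty}e_m\le\limsup_{m\to\infty}e_m\le\mathbb P(y\hat g_{\rm sgd}(\mathbf x)\le0).$$

## 4 Proof of Main Theory

This section proves the four theorems. Proposition 3.10 and the lemmas not proved here are proved in Appendix B. We use standard planar potential theory (Ransford, 1995): solvability of the Dirichlet problem in a disc with slits, the Riesz representation of superharmonic functions, and the maximum principle for subharmonic functions that are bounded above, which allows finitely many exceptional boundary points.

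### 4.1 Proofs of Theorems 3.3 and 3.4

Let $E_\gamma=(-1,-\gamma]\cup[\gamma,1)$. Define
$$\zeta(z)=\frac{1-\gamma^2}{1+\gamma^2}\cdot\frac{1+z^2}{1-z^2},\qquad\vartheta(z)=\arccos\zeta(z),\qquad\omega_\gamma(z)=1-\frac2\pi\operatorname{Re}\vartheta(z).$$
The map $\zeta$ sends $\mathbb D$ into the right half-plane, and $\zeta^{-1}([1,\infty))=E_\gamma$. Hence $\omega_\gamma$ takes values in $[0,1]$, is harmonic on $\mathbb D\setminus E_\gamma$, equals $1$ on $E_\gamma$, and tends to $0$ on the unit circle away from $\pm1$.

For real $|z|\le\gamma$, put $\varphi=2\arctan|z|$. Then $\cos\vartheta\cos\varphi=\cos(\pi\alpha/2)$. Since $\cos(\vartheta+\varphi)\le\cos\vartheta\cos\varphi\le\cos\vartheta$, we obtain
$$\frac{\pi\alpha}2-2|z|\le\vartheta(z)\le\frac{\pi\alpha}2\quad\text{and}\quad\omega_\gamma(z)\ge1-\alpha\qquad(-\gamma\le z\le\gamma).\tag{4.1}$$

The first lemma uses $\vartheta$ to build an explicit approximation of the sign function.

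**Lemma 4.1.** For $N\ge3$, let $\epsilon=2(\gamma^{-1}+\log N)N^{-\alpha/2}$. There is an odd analytic function $F$ on $\mathbb D$, with real coefficients, such that
$$F(\pm\gamma)=\pm1,\qquad|F'|\le\epsilon\text{ on }E_\gamma,\qquad|F'|\le\epsilon\sqrt N\text{ on }\mathbb D.$$

The remaining error must be corrected exactly, even though $\mathbf K$ may be arbitrarily ill-conditioned. The second lemma does this for any Lipschitz error.

**Lemma 4.2.** Consider at most $n$ distinct unit inputs, where $n\ge3$. If $|r_i|\le1$ and $|r_i-r_j|\le\|\mathbf x_i-\mathbf x_j\|_2$ for all $i,j$, then $\|\mathbf r\|_{\mathbf K^{-1}}\le C\sqrt n\log n$.

The third lemma passes from a grid to an interval. Given $N$, put $r_N=1-1/\log N$ and $q=\lceil\log^5N\rceil$. For a closed interval $J$, let $Z(J)$ consist of $q$ equally spaced points, including the endpoints. For a union of intervals, take the union of the grids.

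**Lemma 4.3.** Let $N$ exceed an absolute constant, and let $J\subset[-r_N,r_N]$ have length at least $1/\log N$. Let $h$ be analytic with real coefficients and $|h|\le M$ on $\mathbb D$. If $|h|\le M\nu$ on $Z(J)$, where $\nu\ge N^{-1/2}$, then $|h'|\le M\nu\log^6N$ on $J$.

**Proof of Theorem 3.3.** *Upper bound.* Take $F$ from Lemma 4.1 with $N=n$. It extends continuously to the closed disc. Define $r(z)=\operatorname{sgn}z-F(z)$ for $\gamma\le|z|\le1$, and $r(z)=0$ for $|z|<\gamma$. Then $r$ is $\epsilon$-Lipschitz and bounded by $\epsilon$. Since $y_i=F(\langle\mathbf w,\mathbf x_i\rangle)+r(\langle\mathbf w,\mathbf x_i\rangle)$, facts (F1), (F2) and Lemma 4.2 give
$$\|\mathbf y\|_{\mathbf K^{-1}}\le C\epsilon\sqrt n+C\epsilon\sqrt n\log n .$$
Squaring proves the bound.

*Lower bound.* Let $N=n$, $E=[-r_n,-\gamma]\cup[\gamma,r_n]$ and $D=\lceil4\log^2n\rceil$. Let $\boldsymbol\xi$ be uniform on the unit sphere of $\mathbb R^{D^2}$, and put $\mathbf x(z,\boldsymbol\xi)=(z,\sqrt{1-z^2}\,\boldsymbol\xi)$. Following an idea of Daniely et al. (2014), we average over $\boldsymbol\xi$ to obtain a polynomial in $z$.

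Assign $n_z\ge n/(4q)$ examples to each $z\in Z(E)$, with $\sum_zn_z=n$. They have the form $\mathbf x(z,\boldsymbol\xi)$ and label $\operatorname{sgn}z$. For independent draws of $\boldsymbol\xi$, the average of their feature vectors has mean squared distance at most $1/n_z$ from $\mathbb E\,\Phi(\mathbf x(z,\boldsymbol\xi))$. We can therefore fix distinct inputs for which each of these distances is at most $2\sqrt{q/n}$.

Let $g=\langle\mathbf v,\Phi\rangle$ be the minimum-norm interpolant, with $M=\|\mathbf v\|=\mathcal I(S)^{1/2}\ge1$. Then
$$|\mathbb E\,g(\mathbf x(z,\boldsymbol\xi))-\operatorname{sgn}z|\le2M\sqrt{q/n}\qquad(z\in Z(E)).$$
By symmetry, odd powers of $\sqrt{1-z^2}$ vanish from the tensor $\mathbf m_k(z)=\mathbb E\,\mathbf x(z,\boldsymbol\xi)^{\otimes k}$. So $\mathbf m_k$ is a polynomial in $z$. For complex $z$,
$$\|\mathbf m_k(z)\|^2=\mathbb E\big(|z|^2+|1-z^2|\,t\big)^k,$$
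where $t$ is the inner product of two independent copies of $\boldsymbol\xi$. This variable satisfies $\mathbb Ee^{at}\le e^{a^2/(2D^2)}$ for all real $a$. We draw two consequences.

- If $k\le D$ and $z\in\mathbb D$, then $\|\mathbf m_k(z)\|^2\le\mathbb Ee^{2k|t|}\le2e^2<16$.
- If $k>D$ and $z\in E$, then splitting at $|t|=1/2$ gives $\|\mathbf m_k(z)\|^2\le(1-\frac1{2\log n})^D+2e^{-D^2/8}\le2n^{-2}$.

Hence $h=\sum_{k\le D}\sqrt{b_k}\langle\mathbf v_k,\mathbf m_k\rangle$ satisfies $|h|\le4M$ on $\mathbb D$ and $|h-\operatorname{sgn}|\le5M\sqrt{q/n}$ on $Z(E)$. If $5M\sqrt{q/n}>1/2$, the claimed bound already holds. Otherwise $h(\gamma)-h(-\gamma)\ge1$.

Lemma 4.3, applied to $h\mp1$, gives $|h'|\le Mn^{-1/2}\log^9n$ on $E$. Cauchy's estimate gives $|h'|\le M\log^9n$ for $|z|\le r_n$. Apply the maximum principle on $r_n\mathbb D\setminus E$ to
$$\log|h'(z)|+\tfrac12(\log n)\,\omega_{\gamma/r_n}(z/r_n).$$
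Together with (4.1), this yields
$$1\le2\gamma\max_{[-\gamma,\gamma]}|h'|\le2M\log^9n\cdot n^{-(1-\alpha(\gamma/r_n))/2}.$$
Since $\alpha(\gamma/r_n)\le\alpha+C/\log n$, the lower bound follows. ∎

**Proof of Theorem 3.4.** The first inequality is immediate. For the second, write $\gamma=\gamma_S$. By (F1), there is $f=\langle\mathbf v,\Phi\rangle$ with $\|\mathbf v\|\le1$ and $y_if(\mathbf x_i)\ge\gamma$. We smooth it by setting $f_\varrho(\mathbf x)=\varrho f(\varrho\mathbf x)$, where $\varrho<1$. For unit vectors $\mathbf x,\mathbf x'$,
$$|f(\mathbf x)-f(\varrho\mathbf x)|^2\le1-2K(\varrho)+K(\varrho^2)\le C(1-\varrho)^{1/2},$$
$$|f_\varrho(\mathbf x)-f_\varrho(\mathbf x')|^2\le K'(\varrho^2)\|\mathbf x-\mathbf x'\|_2^2\le(1-\varrho)^{-1}\|\mathbf x-\mathbf x'\|_2^2 .$$
Choose $1-\varrho=c(\gamma/\log n)^4$ with $c$ small. Then $y_if_\varrho(\mathbf x_i)\ge\gamma':=\gamma(1-\frac1{2\log n})$. Apply Lemma 4.1 with margin $\gamma'$ and $N=n$. It gives a function $F$ with $\epsilon\le C\gamma^{-1}\log n\cdot n^{-\alpha(\gamma)/2}$.

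We compose kernels as in Shalev-Shwartz et al. (2010). The function
$$F(f_\varrho(\mathbf x))=\sum_j\langle F_j\mathbf v^{\otimes j},\varrho^j\Phi(\varrho\mathbf x)^{\otimes j}\rangle$$
has squared norm at most $\sum_jF_j^2\le\epsilon^2n$ in the RKHS of $\sum_j\varrho^{2j}K(\varrho^2t)^j$. Every coefficient of $K^j$ is at most $1$. So the $k$-th coefficient of this composed kernel is at most $\varrho^{2k}/(1-\varrho^2)\le C(1-\varrho)^{-5/2}b_k$, and
$$\|F(f_\varrho)\|_{\mathcal H}^2\le C(1-\varrho)^{-5/2}\epsilon^2n .$$
As in the previous proof, the residuals $y_i-F(f_\varrho(\mathbf x_i))$ are bounded by $\epsilon$ and are $\epsilon(1-\varrho)^{-1/2}$-Lipschitz. Lemma 4.2 now gives
$$\mathcal I(S)\le C\epsilon^2n\big[(1-\varrho)^{-5/2}+(1-\varrho)^{-1}\log^2n\big].$$
Substituting $\varrho$ and $\epsilon$ completes the proof. ∎

### 4.2 A Distribution That Forces Wrong Signs

The construction has two steps. First, we show that every nearly optimal fit of the labels is very large somewhere just beyond the data. Second, we place frequent positive examples next to those places, displaced along new coordinates. To fit them, the predictor becomes steep, and it then has the wrong sign on rare neighboring examples.

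Fix $\rho\in(\gamma,1)$, and from now on let $E=[-\rho,-\gamma]\cup[\gamma,\rho]$. Let $\omega$ be continuous on $\overline{\mathbb D}$, harmonic on $\mathbb D\setminus E$, equal to $1$ on $E$ and equal to $0$ on the unit circle. Put $\omega_*=\min_{[-\gamma,\gamma]}\omega\in(0,1)$. The maximum principle gives $\omega(z)\ge\omega_{\gamma/\rho}(z/\rho)$ on $\rho\mathbb D$. By (4.1),
$$\omega_*\ge1-\alpha(\gamma/\rho).\tag{4.2}$$
Fix $\delta\in(0,\omega_*/10)$ and a nondegenerate closed interval $I\subset(\rho,1)$ on which $\omega\le\delta$.

**Lemma 4.4.** As $N\to\infty$, there are analytic functions $F$ with real coefficients such that $|F|+|F'|\le N^{\omega_*/2+o(1)}$ on $\mathbb D$ and $|F-\operatorname{sgn}|\le N^{(\omega_*-1)/2+o(1)}$ on $E$.

**Lemma 4.5.** There is $\tau\in(0,(1-\omega_*)/2)$ such that the following holds for all large $N$. Suppose that $h$ is analytic with real coefficients, and that
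$$|h|\le N^{\omega_*/2+\tau}\text{ on }\mathbb D,\qquad|h-\operatorname{sgn}|\le N^{(\omega_*-1)/2+\tau}\text{ on }Z(E).$$
Then $|h(z)|\ge N^{\omega_*/2-\delta}$ for some $z\in Z(I)$.

We now define a distribution $\mathcal D_{N,n}$ for large $N\le n$. Write $Z(I)=\{z_1,\dots,z_q\}$. Fix $s>0$ with $(\max I)^2+4s^2<1$, and set
$$\Delta=N^{-\omega_*/2+2\delta},\qquad\lambda=N^{\omega_*-1-9\delta}.$$
In $\mathbb R^{1+q}$, with basis $\mathbf e_0,\dots,\mathbf e_q$, consider three kinds of labeled points:

- *base points* $z\mathbf e_0$ for $z\in Z(E)$, with label $\operatorname{sgn}z$;
- *anchors* $z_j\mathbf e_0+s\mathbf e_j$ for $j\in[q]$, with label $+1$;
- *probes* $z_j\mathbf e_0+(s\pm\Delta)\mathbf e_j$ for $j\in[q]$, with label $+1$.

Draw $\mathbf u$ from these points, giving each probe probability $\lambda$. The $3q$ base points and anchors, called *heavy points*, share the remaining probability equally, so each has probability at least $1/(4q)$. Independently, draw $\boldsymbol\xi$ uniformly from the standard basis of $\mathbb R^{n^3}$. The example is $\mathbf x=(\mathbf u,\sqrt{1-\|\mathbf u\|_2^2}\,\boldsymbol\xi)$ with the label $y(\mathbf u)$. The direction $\mathbf e_0$ shows that $\mathcal D_{N,n}\in\mathfrak D_\gamma$.

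By Chernoff's bound and a union bound, the following event has probability $1-o(1)$ for a sample of size $n$.

**(G)** The $\boldsymbol\xi_i$ are distinct, every heavy point occurs at least $n/(8q)$ times, and every probe occurs at most $2\lambda n$ times.

Write $g(\mathbf u)$ for $g((\mathbf u,\mathbf 0))$. If $g=\sum_{i=1}^na_iK(\langle\mathbf x_i,\cdot\rangle)$, then
$$g(\mathbf x)=g(\mathbf u)\quad\text{whenever }\boldsymbol\xi\notin\{\boldsymbol\xi_1,\dots,\boldsymbol\xi_n\}.\tag{4.3}$$
For a test example, this condition is independent of $\mathbf u$ and has probability at least $1-n^{-2}$.

**Lemma 4.6.** There is $g^*\in\mathcal H$ with $\|g^*\|_{\mathcal H}\le N^{\omega_*/2+o(1)}$ and $|g^*(\mathbf x)-y|\le N^{(\omega_*-1)/2+o(1)}$ on the support of $\mathcal D_{N,n}$.

*Proof.* Fix an integer $k\ge2/\omega_*$. With $F$ from Lemma 4.4, set
$$g^*(\mathbf x)=F(x_0)+\sum_{j=1}^q(1-F(z_j))\big[1-(1-x_j/s)^k\big].$$
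The norm bound follows from (F2) and $q=N^{o(1)}$. The function equals $F(z)$ at the base point $z\mathbf e_0$ and equals $1$ at each anchor. At a probe its error is $|1-F(z_j)|(\Delta/s)^k$, and $\Delta^k\le N^{-k\omega_*/4}\le N^{-1/2}$. ∎

The next lemma is deterministic and applies to both algorithms.

**Lemma 4.7.** Let $g=\sum_{i=1}^na_iK(\langle\mathbf x_i,\cdot\rangle)$ with the $\mathbf x_i$ in the support of $\mathcal D_{N,n}$, and put $A_{\mathbf u}=\sum_{i:\mathbf u_i=\mathbf u}a_i$. Suppose that $N$ is large and that

1. $\|g\|_{\mathcal H}\le N^{\omega_*/2+\tau}$;
2. $|g(\mathbf u)-y(\mathbf u)|\le N^{(\omega_*-1)/2+\tau}$ at every heavy point;
3. $|A_{\mathbf u}|\le N^{\omega_*-4\delta}$ at every probe.

Then $\mathbb P_{\mathcal D_{N,n}}(yg(\mathbf x)<0)\ge\lambda/2$.

*Proof.* Let $h(z)=g(z\mathbf e_0)$ and $H=N^{\omega_*/2-\delta}$. By (F3) and Lemma 4.5, there is $j$ with $|h(z_j)|\ge H$. For $0\le t\le2s$, define
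$$\phi(t)=g(z_j\mathbf e_0+t\mathbf e_j),\qquad\chi(t)=K(z_j^2+t)-K(z_j^2),$$
where $\chi$ is used only on $[0,4s^2]$. Only the $j$-th anchor and its two probes have a nonzero $j$-th coordinate. Denote their coefficients by $A_0,A_+,A_-$. Then
$$\phi(t)=h(z_j)+A_0\chi(st)+A_+\chi((s+\Delta)t)+A_-\chi((s-\Delta)t).$$
The derivatives $K'$ and $K''$ are bounded on $[0,(\max I)^2+4s^2]$. So, with $A=A_0+A_++A_-$, we can write
$$\phi(t)=h(z_j)+A\chi(st)+e(t),\qquad|e(t)|+|e'(t)|\le C\Delta(|A_+|+|A_-|)\le CHN^{-\delta}.$$
Condition 2 at the anchor gives $|\phi(s)|\le2$. Since $0\le\chi\le1$, it follows that $|A|\ge H/2$. Since $\chi'\ge b_1$, the derivative $\phi'$ has constant sign on $[0,2s]$ and satisfies $|\phi'|\ge b_1sH/4$. Finally $\Delta H=N^\delta$, so
$$\min\{\phi(s-\Delta),\phi(s+\Delta)\}\le2-b_1sN^\delta/4<0 .$$
Thus $g$ is negative at a probe, and (4.3) gives the claim. ∎

### 4.3 Proof of Theorem 3.6

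*Upper bound.* We use the margin bound of Bartlett and Shawe-Taylor (1999). For features of norm at most one and a fixed $M\ge1$, the following holds with probability at least $1-1/n$: every $g$ with $\|g\|_{\mathcal H}\le M$ and $y_ig(\mathbf x_i)\ge1$ for all $i\in[n]$ has error at most $CM^2\log^2n/n$. Theorem 3.3, applied to the distinct examples in the sample, allows the deterministic choice $M^2=\tilde O(n^{1-\alpha})$ for $\hat g_{\rm reg}$. Its expected error is therefore $\tilde O(n^{-\alpha})$. (The choice $M^2=1/(b_1\gamma^2)$ gives the rate $\tilde O(1/n)$ quoted for the maximum-margin classifier.)

*Lower bound.* Use $\mathcal D_{n,n}$ and work on the event (G). Then
$$\mathbf K=[K(\langle\mathbf u_i,\mathbf u_j\rangle)]+\boldsymbol\Lambda,$$
where $\boldsymbol\Lambda$ is diagonal with $\Lambda_{ii}=1-K(\|\mathbf u_i\|_2^2)\in[c,1]$. This is the familiar ridge term created by high-dimensional coordinates (El Karoui, 2010). In particular $\mathbf K\succeq c\mathbf I$. By (F1) and Lemma 4.6,
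$$M:=\|\hat g_{\rm reg}\|_{\mathcal H}\le\|g^*\|_{\mathcal H}+C\Big(\sum_i(y_i-g^*(\mathbf x_i))^2\Big)^{1/2}\le n^{\omega_*/2+o(1)}.$$
This gives condition 1 of Lemma 4.7.

The coefficient vector $\mathbf a=\mathbf K^{-1}\mathbf y$ satisfies $c\|\mathbf a\|_2^2\le\mathbf a^\top\mathbf K\mathbf a=M^2$ and $y_i-\hat g_{\rm reg}(\mathbf u_i)=\Lambda_{ii}a_i$. Each heavy point occurs at least $n/(8q)$ times, so its residual is at most $CM\sqrt{q/n}$. This gives condition 2. At a probe, Cauchy–Schwarz gives
$$|A_{\mathbf u}|\le\sqrt{2\lambda n}\,\|\mathbf a\|_2\le n^{\omega_*-9\delta/2+o(1)},$$
which gives condition 3.

By Lemma 4.7 and (4.2), the expected error is at least $\lambda/4\ge\frac14n^{-\alpha(\gamma/\rho)-9\delta}$ for large $n$. Letting $\delta\to0$ and $\rho\to1$ completes the proof. ∎

### 4.4 Proof of Theorem 3.7

The expected loss $\ell_p(v)=(1-p)\ell(v)+p\ell(-v)$ is minimized at $v_*=\log\frac{1-p}p>0$. Put $\psi=\ell_p-\ell_p(v_*)$ and $\mathcal E(g)=\mathbb E_{\mathcal D}\,\psi(yg(\mathbf x))$. Since $0<\psi''\le1/4$,
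$$c\min\{1,(v-v_*)^2\}\le\psi(v)\le(v-v_*)^2/8,\qquad L^{0-1}_{\mathcal D}(g)\le\mathcal E(g)/\psi(0).\tag{4.4}$$
We use the standard cumulative loss argument, as in Cao and Gu (2019, Lemma 4.3). For any $f\in\mathcal H$, convexity and $|\ell'|\le1$ give
$$\|g_{i+1}-f\|_{\mathcal H}^2\le\|g_i-f\|_{\mathcal H}^2-2\eta\big[\ell(\bar y_ig_i(\mathbf x_i))-\ell(\bar y_if(\mathbf x_i))\big]+\eta^2 .$$
The bracket has expectation $\mathbb E\,\mathcal E(g_i)-\mathcal E(f)$. Summing over initial segments and using $\mathcal E\ge0$, we obtain
$$\max\Big\{\mathbb E\|\hat g_{\rm sgd}-f\|_{\mathcal H}^2,\ 2T\,\mathbb E\,\mathcal E(\hat g_{\rm sgd})\Big\}\le\|f\|_{\mathcal H}^2+2T\mathcal E(f)+\eta T.\tag{4.5}$$

*Upper bound.* Take $f=v_*F(\langle\mathbf w,\cdot\rangle)$, with $F$ from Lemma 4.1 and $N=T$. Then $\|f\|_{\mathcal H}^2\le C\epsilon^2T$ and $\mathcal E(f)\le C\epsilon^2$. By (4.4) and (4.5), the expected error is at most $C(\epsilon^2+\eta)$. In the stated range of $\beta$ we have $\beta/(1-\beta)>\alpha$, so $\eta\le T^{-\alpha}$ for large $n$.

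*Lower bound.* Choose $\rho$ so close to $1$ that $\alpha(\gamma/\rho)<\beta/(1-\beta)$. By (4.2), $\eta T\le T^{\omega_*}$ for large $n$. Use the distribution $\mathcal D_{T,n}$, and take $f=v_*g^*$ with $g^*$ from Lemma 4.6. The right side of (4.5) is at most $T^{\omega_*+o(1)}$. By Markov's inequality, with probability $1-o(1)$,
$$\|\hat g_{\rm sgd}\|_{\mathcal H}^2\le T^{\omega_*+\tau},\qquad\mathcal E(\hat g_{\rm sgd})\le T^{\omega_*-1+\tau}.$$
We check the conditions of Lemma 4.7 for $g=\hat g_{\rm sgd}/v_*$. The first inequality gives condition 1. At each heavy point, (4.3) gives
$$\psi\big(y(\mathbf u)\hat g_{\rm sgd}(\mathbf u)\big)\le8qT^{\omega_*-1+\tau}=o(1).$$
Then (4.4) implies $|g(\mathbf u)-y(\mathbf u)|\le C\sqrt q\,T^{(\omega_*-1+\tau)/2}$, which gives condition 2. Each update adds a coefficient of size at most $\eta$. So on (G), every probe has
$$|A_{\mathbf u}|\le2\lambda n\eta/v_*=CT^{\omega_*-9\delta},$$
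which gives condition 3.

The expected error is therefore at least $\frac14T^{-\alpha(\gamma/\rho)-9\delta}$ for large $n$. Letting $\delta\to0$ and $\rho\to1$ completes the proof. ∎

## 5 Conclusions and Future Work

On data with linear margin $\gamma$, the infimum in Cao and Gu's bound reduces the worst-case complexity from $n^{1-\frac4\pi\arctan\gamma+o(1)}$ to a constant. Square-loss interpolation and SGD with flipped labels both incur the larger complexity in their classification error.

Three questions remain. For a general NTK margin, we determine the exponent $1-\Theta(\gamma_S)$ only up to the constant. For SGD, our lower bound does not cover the large step sizes $\beta\le\alpha/(1+\alpha)$. Finally, the algorithmic lower bounds use polynomial dimension, and it would be interesting to match the polylogarithmic dimension of Theorem 3.3.

## Appendix A Comparison with Earlier Results

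**A.1 Kernel methods for large-margin halfspaces.** Shalev-Shwartz et al. (2010) approximate an $a$-Lipschitz sigmoid to accuracy $\epsilon$ with squared norm $\exp(O(a\log(a/\epsilon)))$, for the kernel $1/(1-t/2)$. Approximating the sign function in this way takes $a$ of order $\gamma^{-1}\log(1/\epsilon)$. For the NTK, Lemma 4.1 gives squared norm $\epsilon^{-2(1-\alpha)/\alpha+o(1)}$. Lemma 4.2 then turns approximation into exact interpolation on arbitrary inputs.

Daniely et al. (2014) show that a kernel learner with agnostic approximation ratio $\gamma^{-(1-\epsilon)}$ needs $\exp(\gamma^{-a})$ examples, for some $a=a(\epsilon)>0$. Their theorem covers general kernels and convex surrogate losses. Its hard distributions are not separable, and it does not give an exponent in $n$. We fix the kernel and obtain exact exponents on clean or randomly flipped separable data.

Sharp asymptotics for approximating the sign function by polynomials of a given degree are due to Eremenko and Yuditskii (2007). Here the constraint is a norm on the disc, which leads to a different extremal problem.

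**A.2 Label noise.** Long and Servedio (2010) show that random flips can defeat convex potential minimization over a linear class. In the NTK space, SGD remains consistent on $\mathfrak D_\gamma$, and Theorem 3.7 identifies the rate.

Hu et al. (2020, Theorem 5.2) bound the error of NTK ridge regression under flips in terms of $\sqrt{\mathcal I(S)/n}$ for the clean labels. Theorems 3.3 and 3.4 evaluate this quantity under a margin condition. Theorem 3.7 shows that Algorithm 1 with $\eta=\kappa n^{-1/2}$ and flipped labels admits no guarantee of order $\sqrt{\mathcal M(S)/n}$ in terms of the clean labels.

## Appendix B Proofs of Technical Lemmas

### B.1 Proof of Lemma 2.1

The function $\kappa_0$ is $\frac12$-Hölder and $\kappa_1$ is Lipschitz. Since $K$ is a finite linear combination of products of the functions $\Sigma^{(l)}$ and $\kappa_0(\Sigma^{(l)})$, it is $\frac12$-Hölder.

We have $\kappa_0=\frac12+\frac1\pi\arcsin t$, $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. So every series in the recursion has nonnegative coefficients, $b_0>0$, and $\sum_kb_k=K(1)=1$. Coefficient by coefficient,
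$$\tilde\Theta^{(3)}(t)\ge t\kappa_0(t)\cdot\kappa_0(\kappa_1(t)),\qquad\tilde\Theta^{(l+1)}\ge\tfrac12\tilde\Theta^{(l)}.$$
The $k$-th coefficient of $t\kappa_0(t)$ is at least $ck^{-3/2}$ for $k=1$ and for all even $k\ge2$. The constant and linear coefficients of $\kappa_0\circ\kappa_1$ are positive. The product therefore satisfies the required bound for every $k\ge1$. ∎

### B.2 Proof of Lemma 4.1

Let $t=(\log N)/\pi$ and $G(z)=\cosh(t\vartheta(z))$. This is an analogue of the classical Chebyshev window. The boundary values of $\vartheta$ on the two sides of $E_\gamma$ are purely imaginary and opposite. Since $\cosh$ is even, $G$ is continuous across $E_\gamma$, and hence analytic on $\mathbb D$ by Morera's theorem.

The function $G$ is even and is real on $(-1,1)$. It satisfies $|G|\le1$ on $E_\gamma$ and $|G|\le\cosh(\pi t/2)\le\sqrt N$ on $\mathbb D$. By (4.1) and the inequality $1-e^{-x}\ge x/(1+x)$,
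$$A:=\int_0^\gamma G(z)\,dz\ge\frac{N^{\alpha/2}}2\int_0^\gamma e^{-2tz}\,dz\ge\frac{N^{\alpha/2}}{2(\gamma^{-1}+2t)}\ge\frac1\epsilon .$$
Take $F(z)=A^{-1}\int_0^zG$. ∎

### B.3 Proof of Lemma 4.2

We first compare $K$ with the kernels $e^{-a\arccos t}$ for $a\ge1$. The function $Y(t)=e^{a\arcsin t}=\sum_kc_kt^k$ solves $(1-t^2)Y''-tY'=a^2Y$. Hence
$$c_0=1,\qquad c_1=a,\qquad c_{k+2}=\frac{k^2+a^2}{(k+1)(k+2)}\,c_k .$$
Let $d_k=((k-2)!!)^2/k!\le Ck^{-3/2}$. The product formulas for $\cosh$ and $\sinh$ give
$$c_k\le a\,d_k\prod_{j\text{ odd}}\Big(1+\frac{a^2}{j^2}\Big)=a\,d_k\cosh\frac{\pi a}2\qquad(k\text{ odd}),$$
$$c_k\le a^2d_k\prod_{j\ge2\text{ even}}\Big(1+\frac{a^2}{j^2}\Big)=\frac{2a\,d_k}\pi\sinh\frac{\pi a}2\qquad(k\ge2\text{ even}).$$
So the $k$-th coefficient of $e^{-a\arccos t}=e^{-\pi a/2}Y(t)$ is at most $Cab_k$. Let $\theta_{ij}$ be the angle between $\mathbf x_i$ and $\mathbf x_j$. Each matrix $[\langle\mathbf x_i,\mathbf x_j\rangle^k]$ is positive semidefinite, so for every vector $\mathbf v$,
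$$\sum_{i,j}v_iv_je^{-a\theta_{ij}}\le Ca\,\mathbf v^\top\mathbf K\mathbf v .\tag{B.1}$$

Next we expand $\mathbf r$ along nested random partitions, as in tree bounds for transportation distances (Charikar, 2002). Let uniformly random hyperplanes through the origin arrive as a Poisson process of rate $\pi$. At time $a$, the points $\mathbf x_i$ and $\mathbf x_j$ are still unseparated with probability $e^{-a\theta_{ij}}$.

For $k\ge0$, let $\Pi_k$ be the partition of the inputs at time $2^k$, and let $D_k$ be the largest angular diameter of its cells. A union bound gives $\mathbb P(D_k>x)\le n^2e^{-2^kx}$, and hence $\mathbb ED_k^2\le C4^{-k}\log^2n$.

Let $r_i^{(k)}$ be the value of $\mathbf r$ at the smallest index in the cell of $\Pi_k$ containing $i$. Set $\mathbf r^{(-1)}=\mathbf 0$ and $D_{-1}=1$. Almost surely, $\mathbf r^{(k)}=\mathbf r$ for all large $k$. The difference $\mathbf r^{(k)}-\mathbf r^{(k-1)}$ is constant on each cell of $\Pi_k$ and is bounded by $D_{k-1}$. There are at most $n$ cells, so
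$$|\mathbf v^\top\mathbf r|\le\sum_{k\ge0}\sqrt n\,D_{k-1}\bigg[\sum_{P\in\Pi_k}\Big(\sum_{i\in P}v_i\Big)^2\bigg]^{1/2}.$$
The expectation of the bracket is the left side of (B.1) with $a=2^k$. Taking expectations and applying Cauchy–Schwarz gives
$$|\mathbf v^\top\mathbf r|\le C\sqrt n\log n\sum_{k\ge0}2^{-k/2}\,(\mathbf v^\top\mathbf K\mathbf v)^{1/2}.$$
Choose $\mathbf v=\mathbf K^{-1}\mathbf r$. ∎

### B.4 Proof of Lemma 4.3

Let $P$ be the Taylor polynomial of $h$ of degree $D=\lceil2\log^2N\rceil$. The coefficients of $h$ are bounded by $M$, and $r_N^D\le N^{-2}$. So $|h-P|+|h'-P'|\le M/N$ on $J$ for large $N$.

Markov's polynomial inequality states that $\max_J|P'|\le2D^2|J|^{-1}\max_J|P|$. Every point of $J$ is within $|J|/(2(q-1))$ of the grid, so
$$\max_J|P|\le2M\nu+\frac{D^2}{q-1}\max_J|P| .$$
For large $N$ this gives $\max_J|P|\le4M\nu$. A second use of Markov's inequality gives $|h'|\le8D^2M\nu\log N+M/N\le M\nu\log^6N$ on $J$. ∎

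### B.5 Proof of Lemma 4.4

We use the classical discretization of a Green potential by Blaschke products (see Widom, 1972). The function $\omega$ is superharmonic on $\mathbb D$, is harmonic off $E$, and vanishes on the circle. By the Riesz representation, there is a finite positive measure $\mu$ on $E$ with
$$\omega(z)=\int\Gamma(z,x)\,d\mu(x),\qquad\Gamma(z,x)=\log\Big|\frac{1-xz}{z-x}\Big| .$$
For each $N$, choose finitely many points $x_j\in E$ such that $\mu_N=(\log\sqrt N)^{-1}\sum_j\delta_{x_j}$ converges weakly to $\mu$. Put $B(z)=\prod_j\frac{z-x_j}{1-x_jz}$. Then $|B|\le1$ on $\mathbb D$, and
$$-\log|B(z)|=\log\sqrt N\int\Gamma(z,x)\,d\mu_N(x).$$

For fixed $R$, the function $\min\{\Gamma,R\}$ is continuous on $E\times E$. Its integral against $\mu_N$ therefore converges to its integral against $\mu$, uniformly in $z\in E$. By Dini's theorem, the latter increases to $\omega=1$ uniformly on $E$ as $R\to\infty$. Hence $|B|\le N^{-1/2+o(1)}$ on $E$.

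On compact subsets of $(-\gamma,\gamma)$, weak convergence gives $|B|=N^{-\omega/2+o(1)}$ uniformly. The minimum $\omega_*$ is attained inside this interval, and $B$ has constant sign there. So $A=\int_{-\gamma}^\gamma B$ satisfies $|A|\ge N^{-\omega_*/2-o(1)}$. The function $F(z)=-1+\frac2A\int_{-\gamma}^zB$ has $F(\pm\gamma)=\pm1$ and satisfies the stated bounds. ∎

### B.6 Proof of Lemma 4.5

Let $\tilde\omega$ be continuous on $\overline{\mathbb D}$, harmonic on $\mathbb D\setminus(E\cup I)$, equal to $1$ on $I$, and equal to $0$ on $E$ and on the circle. This domain is connected, so $\tilde\omega>0$ on $(-\gamma,\gamma)$. Put $U=\omega+\delta\tilde\omega$ and $U_*=\min_{[-\gamma,\gamma]}U$. Then $\omega_*<U_*\le1$. Choose $\tau=(U_*-\omega_*)/4$, and let $M=N^{\omega_*/2+\tau}$.

Suppose that the conclusion fails, so that $|h|\le MN^{-\delta}$ on $Z(I)$. Consider the subharmonic function
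$$V=\frac1{\log\sqrt N}\log\frac{|h'|}{2M\log^6N}.$$
Lemma 4.3, applied to $h\mp1$ and to $h$, gives $V\le-1$ on $E$ and $V\le-2\delta$ on $I$. Cauchy's estimate gives $V\le0$ on $|z|=r_N$. On these three sets we have $U=1$, $U\le2\delta$ and $U=o(1)$, respectively.

The maximum principle therefore gives $V\le-U+o(1)$ on $r_N\mathbb D$, uniformly in $h$. Thus
$$\max_{[-\gamma,\gamma]}|h'|\le N^{\omega_*/2+\tau-U_*/2+o(1)}=N^{-\tau+o(1)}.$$
But $\pm\gamma\in Z(E)$, so $h(\gamma)-h(-\gamma)=2-o(1)$. This is a contradiction for large $N$. ∎

### B.7 Proof of Proposition 3.10

Condition on the training examples, the flips and the test example. Lemma 4.1 of Cao and Gu (2019) implies the following for each fixed $R$. With probability tending to one, at these $n+1$ inputs,
$$f_{\mathbf W'}-f_{\mathbf W}-\langle\nabla f_{\mathbf W},\mathbf W'-\mathbf W\rangle=O\big(m^{-1/6}\sqrt{\log m}\big),\tag{B.2}$$
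uniformly over $\mathbf W,\mathbf W'$ within Frobenius distance $(R+1)m^{-1/2}$ of $\mathbf W^{(1)}$.

Let $\mathbf W$ be within distance $Rm^{-1/2}$ of $\mathbf W^{(1)}$, and let $\|\mathbf U\|_F=m^{-1/2}$. Apply (B.2) to the pairs $(\mathbf W,\mathbf W+\mathbf U)$, $(\mathbf W^{(1)},\mathbf W+\mathbf U)$ and $(\mathbf W^{(1)},\mathbf W)$. Subtracting and taking the supremum over $\mathbf U$ gives
$$m^{-1/2}\|\nabla f_{\mathbf W}-\nabla f_{\mathbf W^{(1)}}\|_F\to0 .$$
So (2.1) holds uniformly over such $\mathbf W$. With probability tending to one, each SGD step taken from this ball then has length at most $\eta m^{-1/2}$. For $R=\eta n$, all iterates remain in the ball.

Induction on $i$, using (B.2), (2.1) and the continuity of $\ell'$, shows that $f_{\mathbf W^{(i)}}-f_{\mathbf W^{(1)}}\to g_i$ in probability at the $n+1$ inputs. Remove the conditioning by dominated convergence. The portmanteau theorem, applied to the sets $(-\infty,0)$ and $(-\infty,0]$, gives the claim. ∎
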